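# Model Selection and Sharp Asymptotic Minimaxity under Correlated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Zhou proved that least squares with a penalty close to $2k\log(n/k)$ attains the exact minimax constant for sparse normal means. We extend their theorem to regression with $n$ correlated predictors, whose sparse eigenvalues need only be bounded or vary subpolynomially. For every such design the unmodified penalty $2k\log(n/k)$ satisfies an oracle inequality with constant $1+o(1)$, and it is sharply minimax for prediction over $l_p$ balls, $0\le p\le1$. We also determine which penalties share this property. A penalty of size $ck\log(n/k)$ with nominal false discovery level $q<1$ is sharply minimax for all these designs if and only if
$$p\le1,\qquad c=2,\qquad q\le\frac{(1-p)(2-p)}{2+(1-p)(2-p)} .$$
We obtain the exact worst-case ratio to the minimax risk for all $c\ge2$. For example, the FDR penalty with $q\le1/2$ is sharply minimax for orthogonal designs, but over $l_1$ balls correlation can cost it the factor $1/(1-q)$.

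**Keywords:** correlated design; FDR; minimax estimation; model selection; oracle inequality; sparse Riesz condition.

**AMS Subject Classification:** Primary 62J05, Secondary 62C20.

# 1 Introduction

Suppose that we observe
$$y=f+z,\qquad z\sim N(0,I_N),\tag{1}$$
together with an $N\times n$ design matrix $X$ whose columns $X_1,\dots,X_n$ have unit length. We wish to estimate $f$ under squared error loss when it equals, or is close to, $X\theta$ for a sparse vector $\theta$. The normal mean problem is the case $X=I_n$.

For normal means, penalized model selection is understood up to exact constants. Abramovich, Benjamini, Donoho and Johnstone (2006) proved that thresholding at false discovery rate (FDR) level $q\le1/2$ is sharply minimax over sparse balls. They conjectured the same for the penalty $2k\log(n/k)$, where $k$ is the model size. Wu and Zhou (2013) proved this for quadratic loss. They also showed that $ck\log(n/k)$ loses the factor $(c/2)^{1-p/2}$ over $l_p$ balls when $c>2$, and loses the rate when $c<2$.

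Model selection criteria are mostly applied to predictors that are not orthogonal. Here the theory of Barron, Birgé and Massart (1999) and Birgé and Massart (2001, 2007) gives optimal rates for $c>2$, with constants that diverge as $c\downarrow2$. Wu and Zhou (2013, Section 4.3) left the case $c=2$ open. Their own proof compares two threshold rules, and with correlated predictors the estimator is no longer a threshold rule.

We treat the critical constant $c=2$ under a sparse eigenvalue condition that allows strong correlations and $n\gg N$. There are three results.

1. At every mean $f$, the $2k\log(n/k)$ procedure does as well, to first order, as the best trade-off between bias and penalty.
2. The constants of Wu and Zhou remain exact for every such design over $l_p$ balls with $p\le1$. For nearly orthogonal designs this holds for all strong and weak balls with $p<2$, so their Theorems 1 and 2 are special cases.
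3. The range $p\le1$ cannot be enlarged, and the admissible penalties are characterized exactly. The critical FDR level is no longer $1/2$. It decreases from $1/2$ at $p=0$ to $0$ at $p=1$.

The third result separates two procedures that have the same asymptotic maximal risk for normal means. Under correlation $2k\log(n/k)$ is sharply minimax simultaneously for all $p\le1$, while no FDR penalty with a fixed positive level is.

Section 2 defines the procedures and Section 3 states the theorems. Section 4 discusses the risk at a given mean, the scope of the results and related work. Section 5 contains the proofs.

# 2 Penalized Estimation Procedures

For $T\subset\{1,\dots,n\}$ let $P_T$ be the projection onto the span of $\{X_j:j\in T\}$. Fix a largest model size $\bar k=\bar k_n=o(n)$, and write $L_k=\log(n/k)$ and $\bar L=L_{\bar k}$. Wu and Zhou take $\bar k=\lfloor n/\log n\rfloor$. Define
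$$\hat T\in\arg\min_{|T|\le\bar k}\left\{\|y-P_Ty\|^2+\mathrm{Pen}(|T|)\right\},\qquad \hat f=P_{\hat T}y=X\hat\theta,\tag{2}$$
where $\hat\theta$ is supported on $\hat T$ and ties are broken measurably. Put $\hat k=|\hat T|$. The penalty is written through its increments,
$$\mathrm{Pen}(k)=\sum_{i=1}^ku_i^2,\qquad u_i=u_{ni}>0.\tag{3}$$
Let $\bar\Phi$ be the standard normal tail probability. We assume that, uniformly over $i\le\bar k$,
$$\frac{u_i^2}{L_i}\to c\in[2,\infty),\qquad \frac{2n\bar\Phi(u_i)}{i}\to q\in[0,1).\tag{4}$$
We call $q$ the *level* of the penalty, and set $w=q/(1-q)$. If $c>2$ then necessarily $q=0$. Condition (4) covers the following penalties.

**(A).** $ck\log(n/k)$ with $c\ge2$. Here $cL_i-c\le u_i^2\le cL_i$, so $q=0$.

**(B).** All penalties in Theorems 1 and 2 of Wu and Zhou (2013). For $c=2$ they require $u_i^2\ge2L_i-(1-\varepsilon)\log L_i$, which gives $q=0$.

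**(C).** The FDR penalty $u_i=\bar\Phi^{-1}(qi/2n)$ of Abramovich et al. (2006), with $0<q<1$. Here $c=2$.

**(D).** $u_i^2=2L_i-\log L_i+\omega$ with $\omega>-\log\pi$. Here $c=2$ and $q=\pi^{-1/2}e^{-\omega/2}$.

# 3 Theoretical Properties

We assume that for some $\kappa=\kappa_n\ge1$ with $\log\kappa=o(\bar L)$,
$$\kappa^{-1}\|\beta\|^2\le\|X\beta\|^2\le\kappa\|\beta\|^2\qquad\text{whenever }\|\beta\|_0\le\bar k(\kappa\bar L)^5.\tag{5}$$
This is a sparse Riesz condition in the sense of Zhang and Huang (2008). It holds whenever the spectrum of $X^\top X$ is bounded away from $0$ and $\infty$. The procedure does not use $\kappa$.

The parameter spaces are the usual ones.

- $l_p$ balls, $0\le p<2$: $\;l_p[\eta_n]=\{\theta:\sum_j|\theta_j|^p\le n\eta_n\}$, with $0^0=0$.
- $m_p$ (weak $l_p$) balls, $0<p<2$: $\;m_p[\eta_n]=\{\theta:|\theta|_{[i]}\le(n\eta_n/i)^{1/p}\text{ for all }i\}$, where $|\theta|_{[1]}\ge\dots\ge|\theta|_{[n]}$.

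Put $\tau_n=(2\log\eta_n^{-1})^{1/2}$, $k_n=n\eta_n\tau_n^{-p}$ and $r_n=k_n\tau_n^2$. We require only
$$\eta_n\to0,\qquad k_n\to\infty,\qquad k_n=o(\bar k).\tag{6}$$
The minimax prediction risk over a set $\Theta$ is
$$R_n(X,\Theta)=\inf_{\tilde f}\sup_{\theta\in\Theta}\mathbb E\|\tilde f-X\theta\|^2.$$
For $X=I_n$ it is asymptotic to $r_n$ on $l_p[\eta_n]$ and to $\frac2{2-p}r_n$ on $m_p[\eta_n]$ (Donoho and Johnstone (1994), Johnstone (1994)).

Our first result holds at every mean. Define the theoretical complexity
$$K(f)=\min_{|T|\le\bar k}\left\{\|f-P_Tf\|^2+\mathrm{Pen}(|T|)\right\}.\tag{7}$$
For $B\subset\hat T$ put
$$\hat f_B=\sum_{j\in B}\hat\theta_jX_j,\qquad Q(B)=\|\hat f_B-f\|^2+\mathrm{Pen}(|B|).$$
Note that $Q(B)\ge K(f)$.

**Theorem 1** *Assume (4) and (5), and let $M_n/\log n\to\infty$. For each $f\in\mathbb R^N$ there is a random set $B\subset\hat T$ such that, uniformly in $f$,*
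$$\mathbb EQ(B)\le K(f)+o(K(f)+M_n),\tag{8}$$
$$-o(K(f)+M_n)\le\mathbb E\|\hat f-f\|^2-\mathbb E\|\hat f_B-f\|^2\le w\,\mathbb E\,\mathrm{Pen}(|B|)+o(K(f)+M_n).\tag{9}$$
*In particular, if $q\le1/2$, then $\mathbb E\|\hat f-f\|^2\le(1+o(1))K(f)+o(M_n)$.*

Thus part of the selected model nearly solves the noiseless problem (7), and the rest costs at most $w$ times the penalty of that part.

For $0\le p\le1$ define
$$q_p=\frac{(1-p)(2-p)}{2+(1-p)(2-p)}.\tag{10}$$
For instance $q_0=1/2$, $q_{1/2}=3/11$ and $q_1=0$. Throughout, $c^*=(c/2)^{1-p/2}$.

**Theorem 2** *Assume (4), (5) and (6). Suppose that either*

*(i) $\Theta=l_p[\eta_n]$ with $0\le p\le1$, and $q\le q_p$; or*

*(ii) $\|X\|_{\rm op}\to1$, $\Theta$ is an $l_p$ or $m_p$ ball with $p<2$, and $q\le1/2$.*

*Then*
$$\sup_{\theta\in\Theta}\mathbb E\|X\hat\theta-X\theta\|^2\sim c^*R_n(X,\Theta),$$
*and $R_n(X,\Theta)$ has the same asymptotic value as for $X=I_n$.*

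The case $X=I_n$, $q=0$ of (ii) contains Theorems 1 and 2 of Wu and Zhou, and (6) is wider than their range of $\eta_n$. Part (i) shows that $2k\log(n/k)$ is sharply minimax, adaptively in $p\le1$ and $\eta_n$, for every design satisfying (5).

The next theorem shows that both restrictions in (i) are necessary. For $0\le\gamma\le1$ and $x\ge0$ let
$$\psi_\gamma(x)=\max_{0\le t\le x}\{t+\gamma t(1-t)\},\qquad G_\gamma(x)=w\psi_1(x)+(1-w)_+\psi_\gamma(x),$$
and define
$$\rho(p,q)=\inf_{0\le\gamma\le1}\ \sup_{x>0}\ \frac{G_\gamma(x)}{x^p}.\tag{11}$$

**Theorem 3** *Assume (4) and (6), and let $0\le p<2$. Then*
$$\sup_X\ \limsup_{n\to\infty}\ \frac{\sup_{\theta\in l_p[\eta_n]}\mathbb E\|X\hat\theta-X\theta\|^2}{R_n(X,l_p[\eta_n])}=c^*\rho(p,q),\tag{12}$$
*where the first supremum is over sequences of designs satisfying (5). It is unchanged if we allow only block diagonal designs with bounded block size and bounded $\kappa$. Moreover $\rho(p,q)\ge1$, with equality if and only if $p\le1$ and $q\le q_p$.*

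Some values of $\rho$ are
$$\rho(0,q)=\max\Big\{1,\frac q{1-q}\Big\},\qquad\rho(1,q)=\frac1{1-q}\ \ (q\le\tfrac12),\qquad\rho(p,q)=\infty\ \ (p>1).$$

**Corollary 1** *Assume (6). A penalty satisfying (4) is sharply minimax over $l_p[\eta_n]$ for all designs satisfying (5) if and only if $p\le1$, $c=2$ and $q\le q_p$. It has this property for all $p\in[0,1]$ if and only if $c=2$ and $q=0$.*

# 4 Discussion

We first draw a pointwise consequence of Theorem 1. We then comment on the scope of the results and on earlier work.

## 4.1 Risk at a given mean

At level zero the risk can be read off a deterministic problem. For $t>0$ let $S_t$ minimize $\|f-P_Tf\|^2+t\,\mathrm{Pen}(|T|)$ over $|T|\le\bar k$, and put $b_t(f)=\|f-P_{S_t}f\|^2$.

**Proposition 1** *In the setting of Theorem 1 let $q=0$. For fixed $0<\varepsilon<1$, uniformly in $f$,*
$$b_{1-\varepsilon}(f)-o(K(f)+M_n)\le\mathbb E\|\hat f-f\|^2\le b_{1+\varepsilon}(f)+o(K(f)+M_n).$$

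So at level zero the risk is the bias of noiseless selection. At a positive level each selected signal variable lowers the threshold, and can admit $w$ pure noise variables on average. For orthogonal designs bias plus penalty is at most the minimax risk to first order, so this is harmless when $w\le1$. For correlated designs and $0<p\le1$ the bias still obeys that bound, but bias plus penalty need not. This is the source of the smaller critical level $q_p$.

## 4.2 Scope of the results

We assume a known noise level, study prediction loss, and say nothing about the cost of computing (2). Weak balls are treated only when $\|X\|_{\rm op}\to1$. Theorem 1 answers the question of Wu and Zhou about $c=2$ for subset selection under (5). It does not cover arbitrary collections of models.

## 4.3 Relations to some other works

For normal means, Jiang and Zhang (2013) proved sharp adaptive minimaxity of smooth FDR threshold rules over a range of radii wider than (6). Their class excludes hard thresholding. For nonorthogonal designs, optimal rates were obtained by Raskutti, Wainwright and Yu (2011) and Bellec, Lecué and Tsybakov (2018), among others. Benjamini and Gavrilov (2009) studied FDR penalties in regression by simulation.

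Exact constants for estimating $\theta$ over $l_0$ balls were obtained by Su and Candès (2016) and by Guo, Ghosh, Weng and Maleki (2024) for isotropic Gaussian designs. Ndaoud (2020) obtained them when the restricted isometry constant tends to zero. These results concern other estimators, and designs whose sparse eigenvalues tend to one. Our contribution is the analysis of the procedures (2) at the critical constant when correlation does not vanish, together with the boundary (10) and the constant (11).

Several ideas are borrowed. The comparison with $K(f)$ and the role of $q/(1-q)$ come from Abramovich et al. (2006). The encodings in Lemmas 4 and 5 are in the spirit of the container method of Kleitman and Winston (1982). Lemma 6 is a version of Maurey's empirical method (Pisier (1981)), and $\psi_1$ is a minimax concave penalty in the sense of Zhang (2010). Lemma 7 adapts the classical spike prior of Donoho and Johnstone (1994), and is included to keep the paper self-contained.

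# 5 Proofs

Section 5.1 states the lemmas and Section 5.2 outlines the argument. The theorems are proved in Section 5.3 and the lemmas in Section 5.4.

## 5.1 Technical lemmas

We assume (4) and (5), and take $n$ large. When a size $1\le k\le\bar k$ is fixed we write
$$L=L_k,\qquad\Lambda=\kappa L,\qquad\mathcal C(g)=\{j:|\langle X_j,g\rangle|>1/\Lambda\}.$$
Then $\Lambda\to\infty$ and $\log\Lambda=o(L)$ uniformly in $k$. All $o(1)$ factors are bounded by nonrandom null sequences that do not depend on $k$, $f$ or $y$.

A set with at most $m$ elements has at most $(em/x)^x$ subsets of size at most $x$, for $0<x\le m$. In particular, for $x\le k$ there are at most $e^{xL+k}$ models of size at most $x$.

Suppose $\hat k=k$ and $\hat T$ is the disjoint union of $A$ and $B$. The residual $y-\hat f$ is orthogonal to the selected columns, so $\|y-\hat f_B\|^2=\|y-\hat f\|^2+\|\hat f_A\|^2$. Optimality of $\hat T$ gives
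$$\|\hat f_A\|^2\ge\mathrm{Pen}(k)-\mathrm{Pen}(|B|),\qquad\text{and in particular }|\hat\theta_j|\ge u_k\ge1\text{ for }j\in\hat T.\tag{13}$$

Lemma 1 says that a vector of moderate length is correlated with few columns.

**Lemma 1** *If $\|g\|\le4\Lambda\sqrt k$, then $|\mathcal C(g)|\le\kappa\Lambda^2\|g\|^2\le k\Lambda^5$.*

Lemma 2 is the standard union bound. Let $\chi_U$ be the length of the projection of $z$ onto the span of $f$ and $\{X_j:j\in U\}$.

**Lemma 2** *Let $\mathcal F$ be a nonrandom family of sets of size at most $k$, and let $x>0$. With probability at least $1-e^{-x}$,*
$$\chi_U\le\sqrt{k+1}+\sqrt{2\log|\mathcal F|+2x}\qquad\text{for all }U\in\mathcal F.\tag{14}$$
*Moreover $Z=\max_{|U|\le\bar k}(\chi_U^2-3|U|L_{|U|})_+$ satisfies $\mathbb EZ\le4$, where $0\cdot L_0=0$.*

Lemma 3 replaces the binomial bounds on exceedances that are available for normal means.

**Lemma 3** *Let $v,b>0$ and let $d\ge1$ be an integer. With probability at least $1-(2n\bar\Phi(v)/b)^d$ there is a set $J$ with $|J|<d$ such that fewer than $b$ indices $j$ satisfy $|\langle X_j,z-P_Jz\rangle|\ge v$.*

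Lemmas 4 and 5 are deterministic. They split the selected model in two and count the possible values of each part. Fix $f$, put $z=y-f$, and let
$$\mathcal Y_k=\{y:\hat k=k,\ Q(\hat T)\le kL^2\}.$$

**Lemma 4** *For $y\in\mathcal Y_k$ one can partition $\hat T$ measurably into sets $A$ and $B$ so that, with $g=f-\hat f_B$:*

*(i) $\|\hat f_{A'}\|\le2\Lambda\sqrt k$ for every $A'\subset A$;*

*(ii) $|\langle\hat f_A,g\rangle|\le12k$;*

*(iii) $|\langle X_j,g\rangle|\le2/\Lambda$ for all but at most $2k/\Lambda$ indices $j\in A$;*

*(iv) the family $\mathcal B_k$ of all sets $B$ obtained as $y$ ranges over $\mathcal Y_k$ satisfies $|\mathcal B_k|\le e^{o(kL)}$.*

**Lemma 5** *Let $\varepsilon_n\to0$ and $0\le a\le k$. Let $\mathcal A_{k,a}$ be the family of sets $A$ of size $a$ that Lemma 4 produces from those $y\in\mathcal Y_k$ for which some set $J$ satisfies*
$$|J|\le\varepsilon_nk,\quad\#\{j:|\langle X_j,z-P_Jz\rangle|\ge u_k-6/\Lambda\}\le(q+2\varepsilon_n)k,\quad\|P_Jz\|\le\Lambda\sqrt k.\tag{15}$$
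*Then, uniformly in $a$,*
$$\log|\mathcal A_{k,a}|\le aL-\tfrac14(a-qk)_+L+o(kL).$$

Lemma 6 bounds the noiseless problem. For $\lambda>0$ define
$$K_\lambda(f)=\min_\beta\{\|X\beta-f\|^2+\lambda\|\beta\|_0\},\qquad\psi(x)=1-(1-|x|)_+^2=\psi_1(|x|).$$
For $0<\alpha\le1$, $\gamma=\alpha/(2-\alpha)$ and $x\ge0$, direct calculation gives $\psi(\alpha x)/\psi(\alpha)=\psi_\gamma(x)$.

**Lemma 6** *Let $f=X\theta$ and $x_j=|\theta_j|/\sqrt\lambda$. For all $\beta\in\mathbb R^n$ and $0<\alpha\le1$,*
$$K_\lambda(f)\le(1-\alpha)^2\|X\beta-f\|^2+\lambda\|\beta\|_0+\lambda\sum_j\psi(\alpha x_j).\tag{16}$$

Lemma 7 gives the lower bounds in Theorem 2.

**Lemma 7** *Let $\zeta=(7\log\Lambda/L)^{1/2}$ and $0\le a_1,\dots,a_k\le\bar a:=(1-\zeta)\sqrt{2L}$. Let $f=\sum_{i\le k}a_i\sigma_iX_{j_i}$, where $j_1,\dots,j_k$ are drawn uniformly without replacement and the $\sigma_i$ are independent random signs. Under this prior every estimator has Bayes risk at least $\sum_ia_i^2-5k$.*

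Lemmas 8 and 9 are used for Theorem 3. Write $\|\vartheta\|_p^p=\sum_j|\vartheta_j|^p$.

**Lemma 8** *Let $0<\rho'<\rho(p,q)$. There are an invertible square matrix $Y$ with unit columns and a vector $\vartheta\ne0$ with the following property. Let $b(U)$ be the squared distance from $Y\vartheta$ to the span of the columns of $Y$ indexed by $U$. Then every minimizer of $b(U)+|U|$ satisfies*
$$b(U)+w|U|\ge\rho'\|\vartheta\|_p^p.$$

**Lemma 9** *We have $\rho(p,q)\ge1$, with equality if and only if $p\le1$ and $q\le q_p$. If $p>1$ then $\rho(p,q)=\infty$.*

## 5.2 An outline of the proofs

At $c=2$ a union bound over all models uses up the whole penalty, so we apply it to smaller families. The set $B$ of Lemma 4 consists of the selected variables that can be traced to $f$ through a chain of correlations. It has so few possible values that it fits a negligible amount of noise.

The remaining set $A$ is almost orthogonal to $f-\hat f_B$, so it must pay its penalty by fitting noise. By Lemma 3, at most about $qk$ of its members can do so on their own. Every other member is correlated with the rest of the fit, which makes it cheaper to describe (Lemma 5). The union bound then shows that such members cannot pay their penalty. This proves Theorem 1.

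The upper bounds in Theorems 2 and 3 follow from Lemma 6. The lower bounds follow from Lemmas 7 and 8.

## 5.3 Proofs of Theorems

### 5.3.1 Proof of Theorem 1

Since $u_k/\Lambda\to0$, we have $\bar\Phi(u_k-6/\Lambda)\sim\bar\Phi(u_k)$ uniformly in $k$. Choose $\varepsilon_n\to0$ so slowly that $\varepsilon_n^{-4}\log n=o(M_n)$ and $2n\bar\Phi(u_k-6/\Lambda)\le(q+\varepsilon_n)k$ for all $k\le\bar k$.

Let $\Omega_k$ be the event on which both of the following hold.

- Some $J$ has the first two properties in (15).
- Inequality (14) holds with $x=k\sqrt L$ for $\mathcal B_k$, for each $\mathcal A_{k,a}$, and for the family of all sets of size at most $k$.

Use Lemma 2, and Lemma 3 with $d=\lceil\varepsilon_nk\rceil$ and $b=(q+2\varepsilon_n)k$. They give
$$\mathbb P(\Omega_k^c)\le e^{-\varepsilon_n^2k}+(k+3)e^{-k\sqrt L},\qquad\text{so}\qquad\sum_kk\,\mathbb P(\Omega_k^c)=O(\varepsilon_n^{-4}).$$
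Each of these families $\mathcal F$ has $\log|\mathcal F|\le kL+k$. Hence on $\Omega_k$ its members satisfy $\chi_U^2\le2\log|\mathcal F|+o(kL)$. In particular $\|P_Jz\|^2\le3kL$, so all of (15) holds.

Suppose that $y\in\mathcal Y_k$ and that $\Omega_k$ occurs. Take $A$, $B$ and $g$ from Lemma 4, and let $a=|A|$. The residual $y-\hat f=z+g-\hat f_A$ is orthogonal to $\hat f_A$, so
$$\|\hat f_A\|^2=\langle\hat f_A,z\rangle+\langle\hat f_A,g\rangle\le\tfrac12\|\hat f_A\|^2+\tfrac12\chi_A^2+12k.$$
Together with (4), (13) and Lemma 5, this gives
$$(2-o(1))aL\le\mathrm{Pen}(k)-\mathrm{Pen}(|B|)\le\|\hat f_A\|^2\le2aL-\tfrac12(a-qk)_+L+o(kL).\tag{17}$$
Therefore $a\le qk+o(k)$, and both middle terms of (17) equal $2aL+o(kL)$.

It follows that $a\le w|B|+o(k)$. Also $\mathrm{Pen}(|B|)\ge(2-o(1))|B|L\ge(1-q)kL$, so $kL=O(Q(B))$. Now use $\hat f-f=\hat f_A-g$, Lemma 4(ii), and the identity before (13). We obtain
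$$-o(Q(B))\le\|\hat f-f\|^2-\|\hat f_B-f\|^2\le w\,\mathrm{Pen}(|B|)+o(Q(B)),\tag{18}$$
$$\|y-\hat f_B\|^2+\mathrm{Pen}(|B|)\le\|y-\hat f\|^2+\mathrm{Pen}(\hat k)+o(Q(B)).\tag{19}$$
Lemma 4(iv) gives $\chi_B^2=o(Q(B))$.

For all other outcomes set $B=\hat T$. Then (18) and (19) are trivial. If $\hat k=0$, then $\chi_B^2\le Z$. If $\hat k=k\ge1$, then $\chi_B^2\le Z+3kL$, and either $kL\le Q(B)/\bar L$ or $\Omega_k$ fails. In every case, therefore,
$$\chi_B^2\le o(Q(B))+Z+3\log n\sum_kk\,1_{\Omega_k^c},$$
and hence
$$\mathbb E\chi_B^2=o(\mathbb EQ(B)+M_n).\tag{20}$$

Let $S$ attain (7). By (2) and (19),
$$\|y-\hat f_B\|^2+\mathrm{Pen}(|B|)\le\|y-P_Sf\|^2+\mathrm{Pen}(|S|)+o(Q(B)).$$
Expanding the squares gives
$$(1-o(1))Q(B)\le K(f)+2\langle z,f-P_Sf\rangle+2\chi_B\sqrt{Q(B)}.$$
The inner product has mean zero. Also $\mathbb EQ(B)<\infty$, since $\|\hat f_B\|\le\kappa\|y\|$. By (20) and the Cauchy–Schwarz inequality,
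$$\mathbb EQ(B)\le K(f)+o(\mathbb EQ(B)+M_n).$$
This proves (8). Taking expectations in (18) gives (9). ∎

### 5.3.2 Upper bounds for Theorems 2 and 3

By (6), $\log(n/k_n)\sim\tau_n^2/2$ and $r_n/\log n\to\infty$, so we may take $M_n=r_n$. Put $\lambda=c\tau_n^2/2$, so that $\lambda^{1-p/2}n\eta_n=c^*r_n$.

For fixed $M$ and $j\le Mk_n$ we have $\sum_{i\le j}L_i=j\log(n/k_n)+O(k_n)$. Thus
$$\mathrm{Pen}(j)=\lambda j+o(r_n)\qquad\text{uniformly over }j\le Mk_n.\tag{21}$$
If $K_\lambda(f)=O(r_n)$, its minimizer has $O(k_n)=o(\bar k)$ nonzero entries. In that case
$$K(f)\le K_\lambda(f)+o(r_n).\tag{22}$$

**Nearly orthogonal designs.** Suppose $\|X\|_{\rm op}\to1$. Keeping the coordinates with $\theta_j^2>\lambda$ shows that
$$K_\lambda(X\theta)\le(1+o(1))\sum_j\min(\theta_j^2,\lambda).$$
On $l_p[\eta_n]$ the sum is at most $c^*r_n$. On $m_p[\eta_n]$ it is at most
$$\int_0^\infty\min\{(n\eta_n/x)^{2/p},\lambda\}\,dx=\frac2{2-p}c^*r_n.$$
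For $q\le1/2$, Theorem 1 and (22) bound the risk by the same quantities plus $o(r_n)$.

**General designs, $p\le1$.** Let $\theta\in l_p[\eta_n]$, $f=X\theta$ and $x_j=|\theta_j|/\sqrt\lambda$. Then $\lambda\sum_jx_j^p\le c^*r_n$. Use (16) with $\alpha=1$ and $\beta=0$, and note that $\psi(x)\le2x^p$. This gives
$$K_\lambda(f)\le\lambda\sum_j\psi_1(x_j)\le2c^*r_n.\tag{23}$$
By (8) and (22), the nonnegative variable $\Delta=Q(B)-K(f)$ has mean $o(r_n)$.

Fix $0<\alpha\le1$ and let $\gamma=\alpha/(2-\alpha)$. If $\Delta\le r_n$, then $\mathrm{Pen}(|B|)=O(r_n)$. Since $\mathrm{Pen}$ is increasing, (21) gives $|B|=O(k_n)$. By (21) and (22),
$$\|\hat f_B-f\|^2+\lambda|B|\le K_\lambda(f)+\Delta+o(r_n).$$
Apply (16) with $\beta$ the restriction of $\hat\theta$ to $B$. As $1-(1-\alpha)^2=\psi(\alpha)$, we get
$$\psi(\alpha)\|\hat f_B-f\|^2\le\lambda\sum_j\psi(\alpha x_j)+\Delta+o(r_n).$$
If instead $\Delta>r_n$, then $\|\hat f_B-f\|^2\le K(f)+\Delta=O(\Delta)$. Taking expectations over both cases,
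$$\mathbb E\|\hat f_B-f\|^2\le\lambda\sum_j\psi_\gamma(x_j)+o(r_n).\tag{24}$$

Now $\|\hat f_B-f\|^2+w\,\mathrm{Pen}(|B|)\le wQ(B)+(1-w)_+\|\hat f_B-f\|^2$. So (8), (9) and (22)–(24) give
$$\mathbb E\|\hat f-f\|^2\le\lambda\sum_jG_\gamma(x_j)+o(r_n)\le c^*r_n\sup_{x>0}\frac{G_\gamma(x)}{x^p}+o(r_n).$$
This holds for each $\gamma\in(0,1]$. Since $G_\gamma\le(1+\gamma)G_0$, omitting $\gamma=0$ does not change the infimum in (11). Hence
$$\sup_{\theta\in l_p[\eta_n]}\mathbb E\|X\hat\theta-X\theta\|^2\le(c^*\rho(p,q)+o(1))r_n.\tag{25}$$
By Lemma 9, $\rho(p,q)=1$ when $q\le q_p$.

### 5.3.3 Lower bounds for Theorem 2

Let $s=\sqrt{c/2}$. We use the prior of Lemma 7 with the following choices.

- For $l_p[\eta_n]$, take $k=\lfloor n\eta_n\lambda^{-p/2}\rfloor$ and $a_i=\min(\bar a,\tau_n)$.
- For $m_p[\eta_n]$, take $k=\lfloor Mn\eta_n\lambda^{-p/2}\rfloor$ with $M$ fixed, and $a_i=\min\{\bar a,s^{-1}(n\eta_n/i)^{1/p}\}$.

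In both cases $k\asymp k_n$, $\bar a\sim\tau_n$, and the coefficient vector of $sf$ lies in $\Theta$. Put $F=\mathbb E\|sf\|^2=s^2\sum_ia_i^2$. In the two cases respectively,
$$F\sim c^*r_n,\qquad F\sim c^*r_n\int_0^M\min(1,x^{-2/p})\,dx.$$
The integral tends to $2/(2-p)$ as $M\to\infty$.

First take $c=2$. Lemma 7 gives $R_n(X,\Theta)\ge F-o(r_n)$. This matches the upper bounds of Section 5.3.2, which apply in particular to $2k\log(n/k)$. The value of $R_n(X,\Theta)$ and the case $c=2$ follow.

Now let $c>2$. Let $K^{(2)}$ be the complexity (7) for the penalty $2k\log(n/k)$. Lemma 7 and Theorem 1, applied to that penalty, give
$$\mathbb EK^{(2)}(f)\ge\mathbb E\|f\|^2-o(r_n).$$
Since $\mathrm{Pen}(j)\ge(c-o(1))jL_j$, we have $K(sf)\ge(1-o(1))s^2K^{(2)}(f)$. Hence $\mathbb EK(sf)\ge F-o(r_n)$.

Fix $0<t<1$ and apply (2) to data with mean $tsf$, whose coefficient vector is again in $\Theta$. Averaging also over the prior, put $\mathcal R=\mathbb E\|\hat f_B-tsf\|^2$ and $\mathcal P=\mathbb E\,\mathrm{Pen}(|B|)$. By (8) and $K(tsf)\le\|tsf\|^2$,
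$$\mathcal R+\mathcal P\le t^2F+o(r_n).$$
Using $\hat f_B/t$ as an approximation to $sf$ in (7),
$$t^{-2}\mathcal R+\mathcal P\ge F-o(r_n).$$
Subtraction gives $\mathcal R\ge t^2F-o(r_n)$. By (9), the maximal risk is at least $t^2F-o(r_n)$. Let $t\uparrow1$ and $M\to\infty$. ∎

### 5.3.4 Proof of Theorem 3

For $p\le1$ the inequality "$\le$" in (12) follows from (25) and $R_n(X,l_p[\eta_n])\sim r_n$. For $p>1$ it is trivial. The last assertion of the theorem is in Lemma 9. It remains to prove "$\ge$".

Let $0<\rho'<\rho(p,q)$. Take $Y$ and $\vartheta$ from Lemma 8, of dimension $n_0$ say. Define the $n\times n$ design and the parameter
$$X=\mathrm{diag}(Y,\dots,Y,I),\qquad\theta=\sqrt\lambda\,(\vartheta,\dots,\vartheta,0),$$
with $\nu=\lfloor n\eta_n\lambda^{-p/2}/\|\vartheta\|_p^p\rfloor\asymp k_n$ copies of $Y$ and $\vartheta$. Then (5) holds with constant $\kappa$, and $\theta\in l_p[\eta_n]$.

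For this design $R_n(X,l_p[\eta_n])\le(1+o(1))r_n$ for every $p<2$. Indeed, estimate the first $\nu n_0$ coordinates of the mean by those of $y$, at cost $O(k_n)$, and apply Theorem 2(ii) with $c=2$ to the others.

Let $U_i$ be the part of $\hat T$ in the $i$th copy of $Y$, and let $a$ be the number of selected columns of the identity block. By (13),
$$\|\hat f-f\|^2\ge\lambda\sum_ib(U_i)+a\,u_{\hat k}^2,\tag{26}$$
where the last term is zero if $\hat k=0$.

Let $M$ be a large constant. If $\hat k\ge Mk_n$, then $a\ge\hat k/2$. The loss is then at least $\hat kL_{\hat k}/2\ge Mr_n/5\ge c^*\rho'r_n$. So suppose $\hat k<Mk_n$.

The noise in the first $\nu n_0$ coordinates has squared length $O_P(k_n)$, and $\|f\|^2=O(r_n)$. Removing this noise therefore changes every residual sum of squares by $o_P(r_n)$, uniformly over models. Keep the selected identity columns fixed and vary the $U_i$. By (21), the selected $U_i$ minimize $\sum_i\{b(U_i)+|U_i|\}$ up to $o_P(\nu)$. The function $b(U)+|U|$ takes finitely many values, so all but $o_P(\nu)$ of the $U_i$ are exact minimizers.

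Next, every $j>\nu n_0$ with $|z_j|>u_{\hat k+1}$ is selected, since otherwise adding it would lower the criterion. For each $x\ge0$,
$$k_n^{-1}\#\{j>\nu n_0:2\bar\Phi(|z_j|)<xk_n/n\}\to x\quad\text{in probability}.$$
By monotonicity the convergence is uniform on bounded intervals. So (4) gives $a\ge q\hat k-o_P(k_n)$, that is, $a\ge w\sum_i|U_i|-o_P(k_n)$.

Finally $u_j^2\ge(1-o(1))\lambda$ for $j\le Mk_n$. By (26) and Lemma 8,
$$\|\hat f-f\|^2\ge\lambda\sum_i\{b(U_i)+w|U_i|\}-o_P(r_n)\ge c^*\rho'r_n-o_P(r_n).$$
The loss is nonnegative, so its mean is at least $(c^*\rho'-o(1))r_n$. Let $\rho'\uparrow\rho(p,q)$. ∎

### 5.3.5 Proof of Proposition 1

Put $\mathcal R=\mathbb E\|\hat f_B-f\|^2$, $\mathcal P=\mathbb E\,\mathrm{Pen}(|B|)$ and $\mathcal P_t=\mathrm{Pen}(|S_t|)$. By (8) and the definition of $S_t$,
$$\mathcal R+\mathcal P\le b_t+\mathcal P_t+o(K(f)+M_n),\qquad\mathcal R+t\mathcal P\ge b_t+t\mathcal P_t.$$
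Hence $(t-1)(\mathcal R-b_t)\le o(K(f)+M_n)$. Take $t=1\pm\varepsilon$ and use (9) with $w=0$. ∎

## 5.4 Proofs of lemmas

### 5.4.1 Proof of Lemma 1

The function $kL_k^5$ increases on $[1,\bar k]$, so (5) applies to supports of size at most $k\Lambda^5$. Any $U\subset\mathcal C(g)$ of at most that size satisfies
$$|U|\le\Lambda^2\sum_{j\in U}\langle X_j,g\rangle^2\le\kappa\Lambda^2\|g\|^2\le16k\Lambda^5/L<\lfloor k\Lambda^5\rfloor.$$
Thus $\mathcal C(g)$ has no subset of size $\lfloor k\Lambda^5\rfloor$, and we may take $U=\mathcal C(g)$. ∎

### 5.4.2 Proof of Lemma 2

Each $\chi_U$ is a 1-Lipschitz function of $z$ with mean at most $\sqrt{k+1}$. By Gaussian concentration it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A union bound gives (14).

Apply (14) to the sets of size $k$, with $x=k+t$, for each $k\ge1$. With probability at least $1-e^{-t}$, every nonempty $U$ satisfies, with $k=|U|$,
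$$\chi_U^2\le5(k+1)+\tfrac54(2kL+4k+2t)\le3kL+\tfrac52t.$$
Since $\mathbb E\chi_\emptyset^2\le1$, we get $\mathbb EZ\le4$. ∎

### 5.4.3 Proof of Lemma 3

For a sequence $(j_1,\dots,j_d)$ put $J_l=\{j_1,\dots,j_{l-1}\}$. Call the sequence large if $|\langle(I-P_{J_l})X_{j_l},z\rangle|\ge v$ for every $l\le d$. The vectors $(I-P_{J_l})X_{j_l}$ are orthogonal and have length at most one. So the expected number of large sequences is at most $(2n\bar\Phi(v))^d$.

If no set $J$ has the stated property, a large sequence can be built with at least $b$ choices at each step. There are then at least $b^d$ large sequences. Markov's inequality completes the proof. ∎

### 5.4.4 Proof of Lemma 4

Fix a set $S$ attaining (7), and write $P_Sf=X\beta$ with $\beta$ supported on $S$. Neither depends on $y$. For $y\in\mathcal Y_k$ we have $K(f)\le Q(\hat T)\le kL^2$. Hence $|S|\le kL^2$ and $\|X(\hat\theta-\beta)\|\le2L\sqrt k$. By (5),
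$$\|\hat\theta-\beta\|\le2L\sqrt{\kappa k},\qquad\|\hat f_{A'}\|\le2\Lambda\sqrt k\quad\text{for all }A'\subset\hat T\setminus S.\tag{27}$$

**Construction.** For $j\in\hat T$ round $\Lambda^3(\hat\theta_j-\beta_j)$ toward zero to an integer $m_j$, and put $\tilde\theta_j=\beta_j+\Lambda^{-3}m_j$. Starting from $B_0=\hat T\cap S$, define
$$g_l=f-\sum_{j\in B_l}\tilde\theta_jX_j,\qquad B_{l+1}=B_l\cup(\hat T\cap\mathcal C(g_l)).$$
By (5),
$$\|g_l-(f-\hat f_{B_l})\|\le\sqrt{\kappa k}\,\Lambda^{-3}\le\sqrt k\,\Lambda^{-2}.\tag{28}$$
Since $f-\hat f_{B_l}=f-\hat f+\hat f_{\hat T\setminus B_l}$, (27) and (28) give $\|g_l\|\le4\Lambda\sqrt k$. By Lemma 1, $|\mathcal C(g_l)|\le k\Lambda^5$.

The layers $B_{l+1}\setminus B_l$ are disjoint subsets of $\hat T\setminus S$. By (27) there is a first $l<\lceil\Lambda^5\rceil$ for which $D=B_{l+1}\setminus B_l$ satisfies $\sum_{j\in D}\hat\theta_j^2\le4k\Lambda^{-3}$. Then $\|\hat f_D\|\le2\sqrt k/\Lambda$ by (5), and $|D|\le4k\Lambda^{-3}$ by (13). Set $B=B_l$ and $A=\hat T\setminus B$.

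**Properties (i)–(iii).** Property (i) is contained in (27). For $j\in A\setminus D$ we have $|\langle X_j,g_l\rangle|\le1/\Lambda$. Therefore, by (27) and (28),
$$|\langle\hat f_A,g\rangle|\le\|\hat f_D\|\,\|g_l\|+\Lambda^{-1}\sum_{j\in A}|\hat\theta_j|+\|\hat f_A\|\,\|g-g_l\|\le8k+2k+2k.$$
This is (ii). The exceptions in (iii) lie in $D\cup\mathcal C(g-g_l)$, and $|\mathcal C(g-g_l)|\le k/\Lambda$ by (28) and Lemma 1.

**Property (iv).** Record the following data.

- The set $B_0\subset S$. There are at most $(eL^2)^k$ possibilities.
- For each $j\in B\setminus B_0$, the step $i$ with $j\in B_{i+1}\setminus B_i$, and the position of $j$ in the increasing list of $\mathcal C(g_i)$. These pairs form a subset of size at most $k$ of a fixed set of size at most $2k\Lambda^{10}$. There are at most $(2e\Lambda^{10})^k$ possibilities.
- The integers $m_j$, $j\in B$, ordered by step and then by index, and padded with zeros to length $k$. By (27), $\sum|m_j|\le2k\Lambda^4$. There are at most $(6e\Lambda^4)^k$ possibilities.

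These data determine $g_0,B_1,g_1,B_2,\dots$ in turn, up to $B$. Hence $\log|\mathcal B_k|\le O(k\log\Lambda)=o(kL)$. ∎

### 5.4.5 Proof of Lemma 5

For each set $U$ with $|U|\le2k$, fix a $\sqrt k\Lambda^{-2}$-net $\mathcal N_U$ of the ball of radius $3\Lambda\sqrt k$ in the span of the columns in $U$. By the usual volume bound we may take $|\mathcal N_U|\le(1+6\Lambda^3)^{2k}$.

Let $y$, $J$ and $A$ be as in the statement. For $j\in A$ the normal equation $\langle X_j,z+g-\hat f_A\rangle=0$ reads
$$\hat\theta_j=\langle X_j,z-P_Jz\rangle+\langle X_j,g\rangle+\langle X_j,P_Jz-\hat f_{A\setminus\{j\}}\rangle.$$
By (13), (15) and Lemma 4(iii), at least $a-qk-o(k)$ indices $j\in A$ satisfy
$$|\langle X_j,P_Jz-\hat f_{A\setminus\{j\}}\rangle|>4/\Lambda.\tag{29}$$

For $A_1\subset A$ put $h(A_1)=\frac12P_Jz-\hat f_{A_1}$. Choose $A_1$ uniformly at random among the subsets of $A$, and let $j$ satisfy (29). Given $j\notin A_1$, the sets $A_1$ and $A_1'=A\setminus(A_1\cup\{j\})$ have the same law, and
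$$h(A_1)+h(A_1')=P_Jz-\hat f_{A\setminus\{j\}}.$$
So with probability at least $1/4$ we have both $j\notin A_1$ and $|\langle X_j,h(A_1)\rangle|>2/\Lambda$. Fix an $A_1$ for which this happens for at least a quarter of the indices satisfying (29).

By (15) and Lemma 4(i), $\|h(A_1)\|\le3\Lambda\sqrt k$. Choose $\tilde h\in\mathcal N_{J\cup A_1}$ within $\sqrt k\Lambda^{-2}$ of $h(A_1)$. By Lemma 1, $|\mathcal C(h(A_1)-\tilde h)|\le k/\Lambda$. Hence $A_2=(A\setminus A_1)\cap\mathcal C(\tilde h)$ satisfies
$$|A_2|\ge\tfrac14(a-qk)_+-o(k).$$

The set $A$ is determined by the following successive choices.

- The set $J$, with at most $e^{\varepsilon_nkL+k}$ possibilities.
- The set $A\setminus A_2$, with at most $\exp\{aL-\frac14(a-qk)_+L+o(kL)\}$ possibilities.
- Its subset $A_1$ and the point $\tilde h$, with at most $2^k(1+6\Lambda^3)^{2k}$ possibilities.
- The set $A_2\subset\mathcal C(\tilde h)$, with at most $(e\Lambda^5)^k$ possibilities by Lemma 1.

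Multiply these bounds and use $\log\Lambda=o(L)$. ∎

### 5.4.6 Proof of Lemma 6

Define independent variables $\xi_j$ as follows. If $\alpha x_j\ge1$, let $\xi_j=\alpha\theta_j$. Otherwise let $\xi_j=\mathrm{sgn}(\theta_j)\sqrt\lambda$ with probability $\alpha x_j$, and $\xi_j=0$ with the remaining probability. In both cases
$$\mathbb E\xi_j=\alpha\theta_j,\qquad\mathrm{Var}\,\xi_j+\lambda\mathbb P(\xi_j\ne0)=\lambda\psi(\alpha x_j).$$
Put $\beta'=(1-\alpha)\beta+\xi$. Then $\|\beta'\|_0\le\|\beta\|_0+\|\xi\|_0$. Since the columns have unit length,
$$\mathbb E\|X\beta'-f\|^2=(1-\alpha)^2\|X\beta-f\|^2+\sum_j\mathrm{Var}\,\xi_j.$$
Averaging the criterion at $\beta'$ gives (16). ∎

### 5.4.7 Proof of Lemma 7

Let $\mu(y)$ be the posterior mean of $f$. Since $\mathbb E\|f\|^2=\sum a_i^2$, the Bayes risk is $\sum a_i^2-\mathbb E\|\mu(y)\|^2$. By (5), $\|f\|\le\sqrt{2k\Lambda}$ always. Hence $\|\mu(y)\|\le\sqrt{2k\Lambda}$ and $|\mathcal C(\mu(y))|\le k\Lambda^5$ for every $y$.

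Fix $i$ and let $y'=y-a_i\sigma_iX_{j_i}$. Given $z$ and the other indices and signs, $y'$ is fixed and $j_i$ is uniform on $n-k+1$ values. Thus
$$\mathbb P\{j_i\in\mathcal C(\mu(y'))\}\le2\Lambda^5e^{-L}.$$
Given all indices and signs, the likelihood ratio of the law of $y$ to that of $y'$, evaluated at $y$, is $\exp(a_i^2/2+a_i\xi)$ with $\xi$ standard normal. It is at most $e^{(1-\zeta^2)L}$ unless $\xi>\zeta\sqrt{2L}$. Therefore
$$\mathbb P\{j_i\in\mathcal C(\mu(y))\}\le e^{-\zeta^2L}+2\Lambda^5e^{-\zeta^2L}\le3\Lambda^{-2}.$$

Split the sum defining $f$ according to whether $j_i\in\mathcal C(\mu(y))$. By (5), the part with $j_i\in\mathcal C(\mu(y))$ has expected squared length at most $2\Lambda\cdot3k\Lambda^{-2}$. So
$$\mathbb E\|\mu(y)\|^2=\mathbb E\langle\mu(y),f\rangle\le k\bar a/\Lambda+\sqrt{2k\Lambda}\sqrt{6k/\Lambda}\le5k.\qquad∎$$

### 5.4.8 Proof of Lemma 8

**Choice of the coefficients.** For fixed $x$, the function $\gamma\mapsto G_\gamma(x)$ is continuous and convex, because $\psi_\gamma(x)$ is a maximum of affine functions of $\gamma$. The open sets $\{\gamma:G_\gamma(x)>\rho'x^p\}$, $x>0$, cover $[0,1]$. Take a finite subcover, indexed by points $x_i$. By the minimax theorem there are weights $\pi_i$ summing to one such that
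$$\min_\gamma\sum_i\pi_iG_\gamma(x_i)>\rho'\sum_i\pi_ix_i^p.$$
By continuity we may take the $\pi_i$ positive and rational. Put
$$\Psi(\alpha)=\sum_i\pi_i\psi(\alpha x_i),\qquad b^*=\min_\gamma\sum_i\pi_i\psi_\gamma(x_i)\in(0,\Psi(1)].$$
Then $\Psi(\alpha)\ge b^*\psi(\alpha)$ for $0<\alpha\le1$. By symmetry and monotonicity this holds for all real $\alpha$.

We have $\min_\gamma\sum_i\pi_iG_\gamma(x_i)=w\Psi(1)+(1-w)_+b^*$. So we can choose $0<b_0<b^*$ and a rational $s_0>0$ with
$$b_0+s_0<\Psi(1),\qquad b_0+ws_0>\rho'\sum_i\pi_ix_i^p.\tag{30}$$
Indeed, take $b_0$ near $b^*$ if $w\le1$ and near $0$ otherwise, and take $s_0$ near $\Psi(1)-b_0$.

**The design.** Let $H>1$, and let $m$ be an integer for which $s_0m$ and all $\pi_im$ are integers. Write a coefficient vector as $(d,d')\in\mathbb R^m\times\mathbb R^{s_0m}$. Divide the coordinates of $d$ into groups $I_i$ of size $\pi_im$. Let $\bar d_i$ be the group means, and let $\bar d'$ be the mean of $d'$. Choose a square matrix $Y$ with
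$$\|Y(d,d')\|^2=\sum_i\sum_{j\in I_i}(d_j-\bar d_i)^2+mH^2\sum_i\pi_i(\bar d_i+x_i\bar d')^2+mH^2\sum_l(d_l'-\bar d')^2+mb_0(\bar d')^2.$$
This quadratic form is positive definite, so $Y$ is invertible. Let $\vartheta$ have $d_j=x_i$ for $j\in I_i$, and $d'=0$. The columns of $Y$ will be normalized at the end.

With $\alpha=1-\bar d'$, the error $\|Y(d,d')-Y\vartheta\|^2$ equals
$$\sum_i\sum_{j\in I_i}(d_j-\bar d_i)^2+mH^2\sum_i\pi_i(\bar d_i-\alpha x_i)^2+mH^2\sum_l(d_l'-\bar d')^2+mb_0(1-\alpha)^2.\tag{31}$$
Let $m\Gamma(d,d')$ be this error plus $\|d\|_0+\|d'\|_0$. If $U$ minimizes $b(U)+|U|$, its least squares coefficients $(d,d')$ minimize $\Gamma$. Comparison with $d=0$, $d'=(1,\dots,1)$ shows that they satisfy $\Gamma\le b_0+s_0$.

**The minimizers.** The function $x^2+\psi(x)$ is convex and is at most $x^2+1\{x\ne0\}$. By Jensen's inequality,
$$\sum_{j\in I_i}\left[(d_j-\bar d_i)^2+1\{d_j\ne0\}\right]\ge\pi_im\,\psi(\bar d_i).$$
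Since $\psi$ is 2-Lipschitz, $\psi(\bar d_i)+H^2(\bar d_i-\alpha x_i)^2\ge\psi(\alpha x_i)-H^{-2}$. Therefore
$$\Gamma\ge\Psi(\alpha)-H^{-2}+b_0(1-\alpha)^2+H^2\sum_l(d_l'-\bar d')^2+\|d'\|_0/m.$$

If some $d_l'$ is zero, then
$$\Gamma\ge\Psi(\alpha)+H^2(1-\alpha)^2-H^{-2}\ge\Psi(1)-H^{-2}\Big\{1+\Big(\sum_i\pi_ix_i\Big)^2\Big\}.$$
For large $H$ this exceeds $b_0+s_0$ by (30), a contradiction. So $|U|\ge\|d'\|_0=s_0m$.

Now use $(1-\alpha)^2\ge1-\psi(\alpha)$ and $\Psi\ge b^*\psi$. They give
$$b_0+s_0\ge\Gamma\ge b_0+s_0+(b^*-b_0)\psi(\alpha)-H^{-2}.$$
Hence $\psi(\alpha)\le H^{-2}/(b^*-b_0)$. By (31),
$$b(U)+w|U|\ge m\Big\{b_0+ws_0-\frac{b_0}{H^2(b^*-b_0)}\Big\}.$$
By (30) we can fix $H$, independently of $m$, so that the expression in braces exceeds $\rho'\sum_i\pi_ix_i^p$.

Finally, rescale the columns of $Y$ to unit length, and rescale $\vartheta$ so that $Y\vartheta$ is unchanged. This does not alter $b(U)$. A column in group $I_i$ had squared length $1+(H^2-1)/(\pi_im)$. So after rescaling $\|\vartheta\|_p^p/m\to\sum_i\pi_ix_i^p$ as $m\to\infty$. Take $m$ large. ∎

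### 5.4.9 Proof of Lemma 9

Since $\psi_\gamma(1)=1$, we have $\rho\ge\max(1,w)$. Since $G_\gamma(x)\ge x$ on $[0,1]$, we have $\rho=\infty$ for $p>1$. For $p\le1$ the condition $q\le q_p$ is equivalent to
$$w\le(1-p)(2-p)/2.\tag{32}$$
For $p=0$ the choice $\gamma=1$ gives $\rho=\max(1,w)$, which settles that case. It remains to treat $0<p\le1$ and $w\le1$.

Put $s=(1-w)\gamma$ and $x_\gamma=(1+\gamma)/(2\gamma)\in[1,\infty]$. Then
$$G_\gamma(x)=\begin{cases}x+(w+s)x(1-x),&0\le x\le1,\\ 1+(1-w-s)(x-1)-s(x-1)^2,&1\le x\le x_\gamma,\end{cases}$$
and $G_\gamma$ is constant beyond $x_\gamma$. It is differentiable at $1$ with derivative $1-w-s$.

Suppose $\rho=1$. The infimum in (11) is attained, by lower semicontinuity. So for some $\gamma$ we have $G_\gamma(x)\le x^p$ for all $x>0$, with equality at $x=1$. The first derivatives at $1$ must agree, so $1-w-s=p$. This forces $\gamma<1$, and hence $x_\gamma>1$. Comparing second derivatives to the right of $1$ gives $s\ge p(1-p)/2$. Thus $w=1-p-s$ satisfies (32).

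Conversely, assume (32). Choose $\gamma\in[0,1)$ so that $s=1-p-w$. Then $s\ge p(1-p)/2$. For $0<x\le1$, convexity of $x^{p-1}$ gives
$$G_\gamma(x)=x\{1+(1-p)(1-x)\}\le x^p.$$
For $1\le x\le x_\gamma$, Taylor's formula gives
$$G_\gamma(x)\le1+p(x-1)-\tfrac12p(1-p)(x-1)^2\le x^p.$$
Beyond $x_\gamma$ the inequality persists because $G_\gamma$ is constant. Hence $\rho=1$. ∎
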